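# THE COST OF REMOVING LENGTH BIAS UNDER AN INVERSE MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

Richardson, Kazempour, and Bhattacharyya (1991) estimated a fibre length density $f$ from observations with the length biased density $g(x)=xf(x)/\mu$. Under moment conditions that include $E_g(X^{-2})<\infty$, they showed that the harmonic mean estimates $\mu$ with bias $O(n^{-1})$. Their benchmark was an unweighted sample, which they regarded as unobtainable. This paper determines how far the bias can be removed given a bound $E_g(X^{-p})\le M$, with $p>1$ and $M$ known.

For $p=2$, $\mu\le b$ and $Mb^2>1$, the least worst-case relative bias of a nonnegative estimator of $\mu$ from $n$ fibres is $(Mb^2-1)/(8n)+O(n^{-2})$. With a random number $N$ of fibres, an observation having exactly the density $f$ can be produced for any $p>1$. Each procedure that does so throughout the class satisfies
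$$\limsup_{n\to\infty}n^{1-1/p}P_g(N>n)\ \ge\ \frac{\mu\,\{M-E_g(X^{-p})\}^{1/p}}{\Gamma(1/p)}$$
at every $g$ in the class. A single procedure attains this constant, as a limit, whenever $E_g(X^{-p})<M$ and some inverse moment of higher order is finite. The last proviso cannot be dropped. Finally, a nonnegative unbiased estimator of $\mu$ with finite variance and finite expected sample size exists on the class exactly when $p>2$.

KEYWORDS: Length biased sampling, nonnegative estimator, minimax bias, exact sampling, Bernoulli factory, stable law.

## 1. INTRODUCTION

Suppose that fibre lengths have density $f$ on $(0,\infty)$ with finite mean $\mu$, and that fibres are selected in proportion to their length. The observed lengths $X_1,X_2,\ldots$ are then independent with density $g(x)=xf(x)/\mu$. Since $E_g(1/X)=1/\mu$, Cox (1969) estimated $\mu$ by the harmonic mean.

Richardson, Kazempour, and Bhattacharyya (1991), cited below as RKB, studied $\hat f_n(x)=\phi_n\hat g_n(x)/x$. Here $\phi_n$ estimates $\mu$, and $\hat g_n$ is a kernel estimator of $g$ with kernel $K$ and window width $h_n$. Their Lemma A shows that the harmonic mean has bias $O(n^{-1})$ when $E_g(X^{-2})$ and $E_g(X^3)$ are finite. With smoothness conditions and $nh_n^2\to\infty$, this yields
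$$E\hat f_n(x)=f(x)+h_n^2\,\frac{\mu g''(x)}{2x}\int y^2K(y)\,dy+o(h_n^2).\tag{1.1}$$
They compare $\hat f_n$ with the kernel estimator from an unweighted sample, and note that the latter cannot be computed for lack of observations from $f$.

Two questions follow. How much of the bias of order $n^{-1}$ can a nonnegative estimator avoid? And can observations from $f$ be manufactured from observations from $g$?

If lengths have a known positive lower bound, the rejection method of von Neumann (1951) answers the second question. Harsha et al. (2007) sample exactly with an unbounded density ratio, but need both distributions to be known. Under moment conditions, Block and Polyanskiy (2023) find, up to logarithmic factors, how many draws are needed for approximate sampling. Deligiannidis et al. (2024) obtain total variation error $O(n^{1-p})$ for the independent Metropolis–Hastings algorithm; see also Shin, Pang, and Jun (2026). Unbiased estimators of a reciprocal mean, not constrained to be nonnegative, are studied by Moka, Kroese, and Juneja (2019).

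The closest earlier work is that of Jacob and Thiery (2015). They show that $1/E(Y)$ has a nonnegative unbiased sequential estimator when $Y$ lies in a known compact subinterval of $(0,\infty)$, and has none when $Y$ is only known to lie in a half line. A moment bound on $Y=1/X$ falls between these cases. The lower bounds below use their coupling in quantitative form. The main work is the construction of an exact sampler that matches the resulting constant. To my knowledge, no earlier result gives an exact sampler, or its optimal cost, for an unknown $g$ under a moment bound alone.

Section 2 treats fixed sample sizes, Section 3 gives the sequential lower bound, and Section 4 attains it. The results concern bias and sample size, and make no claim about the first-order mean square error of $\hat f_n(x)$.

## 2. ORDER OF THE BIAS

NOTATION

Fix $p>1$ and $M>0$, and put $\alpha=1-1/p$ and $Y=1/X$. Let $\mathcal G$ be the class of densities $g$ on $(0,\infty)$ with $E_gY^p\le M$. For $g\in\mathcal G$, write
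$$\theta=E_gY,\qquad \mu=1/\theta,\qquad f(x)=\mu g(x)/x,\qquad \Delta=M-E_gY^p,\qquad c=\mu\Delta^{1/p}.$$

A *procedure* reads $X_1,X_2,\ldots$ in order and may use independent randomization. It halts at a stopping time $N$, which is almost surely finite for every $g\in\mathcal G$. Its output is a function of the randomization and the observations read. It may depend on $p$ and $M$, but not on $g$.

Two conditions on an individual density are used.

*Assumptions*

A: $g\in\mathcal G$ and $\Delta>0$.

B: $E_gY^{p'}<\infty$ for some $p'>p$. Neither $p'$ nor this moment is known to the procedure.

The first lemma spends the unused allowance $\Delta$ on a few very short fibres.

**LEMMA 2.1.** Let $g$ satisfy A, and let $0<u<1$ and $\delta>0$. Put $x_u=(u/\Delta)^{1/p}$, let $q$ be any density on $J=[x_u,(1+\delta)x_u]$, and set $g_u=(1-u)g+uq$. Then $g_u\in\mathcal G$. For some $c'\in[c/(1+\delta),c]$, the corresponding mean and unweighted density satisfy
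$$\mu_u=\frac{\mu}{1-u+c'u^\alpha},\qquad f_u=\frac{(1-u)f}{1-u+c'u^\alpha}\quad\text{outside }J.\tag{2.1}$$
If $T\ge0$ is the output of a procedure, then
$$E_{g_u}T\ge E_g[T(1-u)^N].\tag{2.2}$$

*Proof.* On $J$ we have $(1+\delta)^{-1}(\Delta/u)^{1/p}\le Y\le(\Delta/u)^{1/p}$. Hence $uE_qY^p\le\Delta$ and $uE_qY=\theta c'u^\alpha$, which give the first assertions.

For (2.2), follow Jacob and Thiery (2015) and replace each term of a sequence from $g$, independently with probability $u$, by a draw from $q$. Given the original run, none of its $N$ observations is replaced with probability $(1-u)^N$. In that event the two outputs agree. Otherwise the new output is still nonnegative. □

**THEOREM 2.1.** Let $p=2$, $b>0$ and $\sigma^2=Mb^2-1>0$, and put $\mathcal G_b=\{g\in\mathcal G:\mu\le b\}$. Then
$$\inf_{\phi_n\ge0}\ \sup_{g\in\mathcal G_b}\left|\frac{E_g\phi_n}{\mu}-1\right|=\frac{\sigma^2}{8n}+O(n^{-2}),$$
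where the infimum is over all nonnegative estimators based on $n$ observations.

*Proof.* Suppose that $\phi_n\ge0$ has worst-case relative bias $\varepsilon<1$. For large $n$, take $u=\sigma^2/(4n^2)$ and let $g$ be supported in $[b-\delta,b]$. As $\delta\to0$ we have $c'\to\sigma$. Since $\sigma\sqrt u>u$, (2.1) shows that $g_u\in\mathcal G_b$ for small $\delta$.

Now (2.2) gives $(1+\varepsilon)\mu_u\ge(1-\varepsilon)(1-u)^n\mu$. Letting $\delta\to0$,
$$\frac{1+\varepsilon}{1-\varepsilon}\ge(1-u)^n(1-u+\sigma\sqrt u)=1+\frac{\sigma^2}{4n}+O(n^{-2}).$$
This is the lower bound.

For the upper bound, we square a nearly unbiased estimator of $\sqrt\mu$. Let $Q$ be the Taylor polynomial of $z^{-1/2}$ at $\sqrt M$, of degree $d=\lfloor\sqrt n\rfloor$. On the disc $|z-\sqrt M|\le\sqrt M-1/(2b)$ its error is $O(\rho^d)$ for some $\rho<1$. Since $1/b\le\theta\le\sqrt M$, this disc contains the disc of radius $1/(2b)$ about $\theta$. Cauchy's estimates give, uniformly on $\mathcal G_b$,
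$$Q(\theta)=\mu^{1/2}+O(\rho^d),\qquad Q'(\theta)=-\tfrac12\mu^{3/2}+O(\rho^d),\qquad |Q^{(k)}(\theta)|/k!\le C(2b)^k.$$

Obtain $S_n$ from $Q(z)$ by replacing each $z^k$ with the average of all products of $k$ distinct $Y_i$. Then
$$S_n=\sum_{k=0}^d\frac{Q^{(k)}(\theta)}{k!}U_k,$$
where $U_k$ is the corresponding average for the variables $Y_i-\theta$. Indeed, both sides are symmetric and affine in each $Y_i$, and they agree on the diagonal.

As in Hoeffding (1948), the $U_k$ are orthogonal and $EU_k^2=v^k/\binom nk$, where $v=\operatorname{var}Y\le M$. The terms with $k\ge2$ contribute at most $C^2\sum_{k=2}^d(4b^2Mk/n)^k=O(n^{-2})$ to $ES_n^2$. Thus
$$ES_n^2/\mu=1+\mu^2v/(4n)+O(n^{-2}).$$
Since $0\le\mu^2v\le\sigma^2$, the estimator $S_n^2/\{1+\sigma^2/(8n)\}$ attains the bound. □

The harmonic mean has relative bias $E[(\bar Y-\theta)^2/(\theta\bar Y)]$. When $\mu=b$ and $EY^2=M$, the central limit theorem and Fatou's lemma show that this is at least $(\sigma^2+o(1))/n$. So its worst-case bias can be reduced by an asymptotic factor of at least eight, but no nonnegative estimator improves uniformly on the order in RKB's Lemma A. Their window condition is necessary in the same uniform sense.

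**COROLLARY 2.1.** Let $p=2$ and $h_n\to0$. Let $g$ satisfy A and be twice continuously differentiable near $x>0$, with $g(x)>0$. Suppose that estimators $T_n\ge0$, based on $n$ observations, satisfy (1.1) uniformly over the members of $\mathcal G$ that are proportional to $g$ on $[x/2,\infty)$. Then $nh_n^2\to\infty$.

*Proof.* Apply Lemma 2.1 with $u=c^2/(4n^2)$ and $\delta=1/n$. For large $n$,
$$\frac{E_{g_u}T_n}{f_u(x)}\ge\Big\{1+\frac{c^2}{4n}+O(n^{-2})\Big\}\frac{E_gT_n}{f(x)}.$$
The densities $g$ and $g_u$ have the same value of $g''(x)/g(x)$, and $f_u(x)\to f(x)$. By (1.1), the two ratios therefore tend to one and differ by $o(h_n^2)$. Hence $n^{-1}=o(h_n^2)$. □

## 3. LOWER BOUND FOR THE SAMPLE SIZE

Call a procedure an *$m$-converter* if, for every $g\in\mathcal G$, its output consists of $m$ independent variables with density $f$. These need not be among the observations. A *converter* is a $1$-converter. For $0<u<1$, put
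$$D(u)=1-E_g(1-u)^N=u\sum_{n\ge0}(1-u)^nP_g(N>n).\tag{3.1}$$

**THEOREM 3.1.** For every $m$-converter, every $g\in\mathcal G$ and every $0<u<1$,
$$E_g(1-u)^N\le(1+cu^\alpha)^{-m}.\tag{3.2}$$
Consequently $\limsup_n n^\alpha P_g(N>n)\ge mc/\Gamma(1/p)$, and $E_gN=\infty$ under A.

*Proof.* We may assume that $\Delta>0$. In Lemma 2.1, let $T$ indicate that no output lies in $J$. Then
$$E_g[T(1-u)^N]\le\Big(\frac{1-u}{1-u+c'u^\alpha}\Big)^m\le(1+c'u^\alpha)^{-m}.$$
As $\delta\downarrow0$, the interval $J$ shrinks to a point. Hence $T\uparrow1$ almost surely under $g$, while $c'\to c$. This proves (3.2).

It follows that $\liminf_{u\to0}u^{-\alpha}D(u)\ge mc$. The tail bound now follows from (3.1), because $u\sum_{n\ge1}(1-u)^nn^{-\alpha}\sim\Gamma(1/p)u^\alpha$. The last assertion follows from $D(u)\le uE_gN$. □

**COROLLARY 3.1.** (i) No procedure is a converter for all densities with $E_gY^p<\infty$.

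(ii) If $N_m$ is the sample size of any $m$-converter, then for $g\in\mathcal G$ and $z>0$,
$$\limsup_{m\to\infty}E_g\exp(-zN_m/m^{1/\alpha})\le\exp(-cz^\alpha).\tag{3.3}$$

*Proof.* For (i), fix $g$ and let $M\to\infty$ in (3.2). This forces $N=\infty$ almost surely. For (ii), take $u=1-\exp(-z/m^{1/\alpha})$. □

Thus finiteness of $E_g(X^{-2})$ does not by itself make an unweighted sample obtainable. The next section shows that any known bound on this moment does.

## 4. ATTAINMENT OF THE BOUND

By Hölder's inequality, a set of very short fibres with $g$-probability $\epsilon$ has $f$-probability at most about $c\epsilon^\alpha$. Batches whose sizes have tail index $\alpha$ detect such a set at a rate proportional to $\epsilon^\alpha$. The converter searches with such batches, and makes an expensive exact correction only after a detection.

Its outer loop draws an index, tosses a coin, and restarts on failure, as in the Bernoulli race of Dughmi et al. (2017). Its coins are Bernoulli factories in the sense of Keane and O'Brien (1994).

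A change in the unit of length leaves $c$ unchanged, so take $M=1$ in the construction. The letter $C$ now denotes constants depending only on $p$.

NOTATION

Fix $R\ge2$. Two schemes are considered, each indexed by real $s\ge R$:
$$\text{I:}\quad a(s)=e^{s^2},\ \ r=s;\qquad\qquad\text{II:}\quad a(s)=e^{Rs},\ \ r=R.$$
In both, $2\le r\le s\le a(s)$ and $a(s+1)\le e^{3r}a(s)$. Define
$$W_s=(a(s),a(s+1)],\qquad I_s=[a(s)^p/r,\ r^2a(s+1)^p],$$
$$\epsilon_s=P_g(Y\in W_s),\qquad\theta_s=E_g[Y;\,Y\in W_s].$$
Markov's inequality gives $\epsilon_s\le a(s)^{-p}$. The function $\chi(y)=\int_R^\infty1\{y\in W_s\}\,ds$ takes values in $[0,1]$, and equals $1$ for $y>\lambda_0:=a(R+1)$.

Let $\nu(dt)=\alpha t^{-1-\alpha}dt/\Gamma(1/p)$, so that $\int_0^\infty(1-e^{-ut})\,\nu(dt)=u^\alpha$. Put
$$H_s(u)=\int_{I_s}(1-e^{-ut})\,\nu(dt),\qquad \omega(r)=\int_{1/r}^{r}(1-e^{-t})\,\nu(dt),\qquad \kappa(r)=\frac1{(1-1/r)\,\omega(r)}.$$
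Then $\kappa(r)\downarrow1$ as $r\to\infty$. Direct integration gives
$$\Theta_s:=\int_{I_s}t\,\nu(dt)=\frac{p-1}{\Gamma(1/p)}\big\{r^{2/p}a(s+1)-r^{-1/p}a(s)\big\},$$
and so
$$a(s+1)/C\le\Theta_s\le e^{Cr}a(s).\tag{4.1}$$

Set $\lambda(s)=\kappa(r)\nu(I_s)$. Since $\lambda(s)\le Cs\,a(s)^{1-p}$, the constant $\Lambda=\lambda_0+\int_R^\infty\lambda(s)\,ds$ is finite. Finally, let
$$\pi_1(s)=\big\{1-(1-1/r)E_g[Y^p;\,Y\le s]\big\}^{1/p},\qquad \pi_2(s)=\frac{H_s(\epsilon_s)}{\nu(I_s)},$$
and, when $\epsilon_s>0$,
$$\pi_3(s)=\frac{\theta_s}{\kappa(r)\,\pi_1(s)\,H_s(\epsilon_s)}.$$

A *coin* is a routine that reads fresh observations and reports success or failure. Its *value* is its probability of success. Its *cost* is the expected number of observations it reads.

**REMARK 4.1.** The Appendix constructs, without knowledge of $g\in\mathcal G$, a coin of value $\pi_1(s)$ and cost at most $10r^2s^p$. It also constructs a coin which, whenever $\epsilon_s>0$, has value $\pi_3(s)$ and cost at most $e^{Cr}/\epsilon_s$.

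The converter repeats the following round until an observation is accepted, and outputs that observation.

With probability $\lambda_0/\Lambda$, the round reads one observation and accepts it with probability $Y(1-\chi(Y))/\lambda_0$. Otherwise it draws $s\ge R$ with density proportional to $\lambda(s)$ and performs the steps below, ending the round at the first failure.

1. Toss the coin of value $\pi_1(s)$.
2. Draw $t$ from the normalized restriction of $\nu$ to $I_s$, and read a Poisson($t$) number of observations. Succeed if one of them has $Y\in W_s$. This has probability $\pi_2(s)$.
3. Toss the coin of value $\pi_3(s)$.
4. Read fresh observations, accepting each with probability $Y1\{Y\in W_s\}/a(s+1)$, until one is accepted.

**THEOREM 4.1.** Both schemes define converters.

(i) For scheme I and every $g$ satisfying A and B,
$$D(u)\sim cu^\alpha\quad(u\to0),\qquad P_g(N>n)\sim\frac{c}{\Gamma(1/p)}\,n^{-\alpha}\quad(n\to\infty).$$

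(ii) For each $\eta>0$ there is an $R$ such that scheme II satisfies $\limsup_{u\to0}u^{-\alpha}D(u)\le c+\eta\mu$ at every $g\in\mathcal G$.

*Proof. Exactness.* If $\epsilon_s=0$, step 3 is almost surely not reached. Each round therefore ends almost surely. If $\epsilon_s>0$, then $\lambda(s)\pi_1\pi_2\pi_3=\theta_s$, and step 4 returns the density $x^{-1}g(x)1\{1/x\in W_s\}/\theta_s$. A round thus accepts an observation with subprobability density
$$\frac{g(x)}{\Lambda x}\Big\{1-\chi(1/x)+\int_R^\infty1\{1/x\in W_s\}\,ds\Big\}=\frac{f(x)}{\Lambda\mu}.$$
So the number $\tau$ of rounds is geometric with mean $\Lambda\mu$, and the output has density $f$.

*Decomposition of the cost.* The function $k\mapsto1-(1-u)^k$ on the nonnegative integers is subadditive and at most $\min(1,uk)$. Its expectation at a Poisson($t$) variable is $1-e^{-ut}$. Step 4 has cost $a(s+1)/\theta_s\le e^{3r}/\epsilon_s$, so steps 3 and 4 together cost at most $e^{Cr}/\epsilon_s$.

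Apply subadditivity over rounds and steps, and then Wald's identity. This gives $D(u)\le\mu(V_1+V_2+V_3)$, where
$$V_1=u\Big\{\lambda_0+\int_R^\infty10r^2s^p\lambda(s)\,ds\Big\},\qquad V_2=\int_R^\infty\kappa(r)\pi_1(s)H_s(u)\,ds,$$
$$V_3=\int_R^\infty\kappa(r)H_s(\epsilon_s)\min(1,e^{Cr}u/\epsilon_s)\,ds.$$
The last integrand is taken to be zero when $\epsilon_s=0$. The bound on $\lambda(s)$ shows that $V_1=O(u)$.

*The main term.* By Fubini's theorem,
$$V_2=\int_0^\infty(1-e^{-ut})\,w(t)\,\nu(dt),\qquad w(t)=\int_R^\infty\kappa(r)\pi_1(s)1\{t\in I_s\}\,ds.$$
If $t\in I_s$, write $t=a(z)^p$ with $z>0$. Taking logarithms shows, in either scheme, that
$$s-\frac{2\log r}{r}\le z\le s+1+\frac{2\log r}{r}.$$
Hence $w$ is bounded, and the values of $s$ that contribute to $w(t)$ tend to infinity with $t$.

In scheme I, these values have total length at most $1+o(1)$, while $\kappa(r)\to1$ and $\pi_1(s)\to\Delta^{1/p}$. Therefore $\limsup_{t\to\infty}w(t)\le\Delta^{1/p}$. In scheme II,
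$$\limsup_{t\to\infty}w(t)\le\kappa(R)\Big(1+\frac{4\log R}{R}\Big)\Big(\Delta+\frac1R\Big)^{1/p}.$$
For large $R$, this is at most $\Delta^{1/p}+\eta$ for all $\Delta\in[0,1]$. A bounded range of $t$ contributes $O(u)$ to $V_2$, so in both schemes
$$\limsup_{u\to0}u^{-\alpha}V_2\le\limsup_{t\to\infty}w(t).$$

*The correction term.* From $H_s(\epsilon)\le\epsilon\Theta_s$ and (4.1),
$$V_3\le\int_R^\infty e^{Cr}a(s)\min(\epsilon_s,u)\,ds.$$
In scheme I under B, choose $\beta$ with $\alpha<\beta<1-1/p'$. Then
$$\min(\epsilon_s,u)\le u^\beta\{a(s)^{-p'}E_gY^{p'}\}^{1-\beta}.$$
Since $p'(1-\beta)>1$ and $a(s)=e^{s^2}$, the resulting integral converges, and $V_3=O(u^\beta)=o(u^\alpha)$.

In scheme II, substitute $a(s)=yu^{-1/p}$ to obtain
$$V_3\le e^{CR}u^\alpha\int_0^\infty\min\{u^{-1}P_g(Y>yu^{-1/p}),\,1\}\,dy.$$
The integrand is at most $\min(y^{-p},1)$. It tends to zero for each $y>0$, because $E_gY^p$ is finite. Dominated convergence again gives $V_3=o(u^\alpha)$.

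*Conclusion.* These estimates prove (ii), and show that $\limsup u^{-\alpha}D(u)\le c$ in (i). Theorem 3.1 supplies the reverse inequality. By (3.1),
$$\sum_{n\ge0}z^nP_g(N>n)\sim c(1-z)^{-1/p}\qquad(z\uparrow1).$$
Karamata's theorem (Feller, 1971, Section XIII.5) states that a monotone sequence $b_n\ge0$ with $\sum b_nz^n\sim c(1-z)^{-\gamma}$, where $c,\gamma>0$, satisfies $b_n\sim cn^{\gamma-1}/\Gamma(\gamma)$. This completes (i). □

**COROLLARY 4.1.** Let $N_m$ be the total sample size of $m$ successive runs of scheme I. Under A and B, $N_m/m^{p/(p-1)}$ converges in distribution to the positive stable law with Laplace transform $\exp(-cz^\alpha)$. Thus (3.3) is attained. In particular, for $p=2$,
$$\frac{N_m}{m^2}\ \xrightarrow{d}\ \frac{\mu^2\{M-E_g(X^{-2})\}}{2Z^2},\qquad Z\sim N(0,1).$$

*Proof.* The runs are independent. With $u=1-\exp(-z/m^{1/\alpha})$, the transform is $(1-D(u))^m\to\exp(-cz^\alpha)$. For $p=2$, use the identity $E\exp\{-y^2/(2Z^2)\}=e^{-y}$, valid for $y\ge0$. □

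One might hope to remove assumption B from Theorem 4.1(i), or to take $\eta=0$ in (ii). The next example rules out both.

**THEOREM 4.2.** Let $\mathcal G_0$ consist of the densities that satisfy A and vanish near the origin. Suppose that a converter has $D(u)\sim cu^\alpha$ at every $g\in\mathcal G_0$. Then $\limsup_n n^\alpha P_g(N>n)=\infty$ at some $g$ satisfying A.

*Proof.* Fix $g\in\mathcal G_0$, $0<\gamma<1$ and $L>0$. Take $q$ and $J$ from Lemma 2.1 with $\delta=u$, where $u$ is so small that $g=0$ on $J$. For $v\in\{u,\gamma u\}$, let $P_v$ refer to sampling from $(1-v)g+vq$.

Let $\mathcal E$ be the event that some observation read lies in $J$ while the output $\xi$ does not. Under $g$, the output almost surely avoids $J$. By the coupling in Lemma 2.1, the $P_v$-probability that both the observations and the output avoid $J$ equals $E_g(1-v)^N$. Hence, with $D$ computed under $g$,
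$$P_v(\mathcal E)=D(v)-P_v(\xi\in J).$$
Exactness gives
$$P_v(\xi\in J)=\frac{vE_qY}{(1-v)\theta+vE_qY}\sim c\,v\,u^{-1/p}\qquad(u\to0).$$
It follows that
$$P_u(\mathcal E)=o(u^\alpha),\qquad P_{\gamma u}(\mathcal E)\sim c(\gamma^\alpha-\gamma)u^\alpha.$$

For one observation, the likelihood ratio of $P_{\gamma u}$ to $P_u$ is at most $(1-u)^{-1}$. With $n=\lceil L/u\rceil$, therefore,
$$P_{\gamma u}(\mathcal E,\ N\le n)\le(1-u)^{-n}P_u(\mathcal E)=o(u^\alpha),$$
and so
$$\liminf_{u\to0}n^\alpha P_{\gamma u}(N>n)\ge c(\gamma^\alpha-\gamma)L^\alpha.$$
Here $L$ is arbitrary. Moreover, the density $(1-\gamma u)g+\gamma uq$ belongs to $\mathcal G_0$, lies within $2u$ of $g$ in $L_1$, and has unused allowance at least $(1-\gamma)\Delta$.

Start from any $g^{[0]}\in\mathcal G_0$ and $n_0=1$, and apply this construction with $\gamma=2^{-k}$ at stage $k$. This gives densities $g^{[k]}\in\mathcal G_0$ and strictly increasing integers $n_k$ with
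$$n_k^\alpha P_{g^{[k]}}(N>n_k)\ge k+1,\qquad\|g^{[k]}-g^{[k-1]}\|_1\le2^{-k}n_{k-1}^{-2}.$$
The $L_1$ limit $g^*$ satisfies A, by Fatou's lemma and $\prod_k(1-2^{-k})>0$. Also $\|g^*-g^{[k]}\|_1\le n_k^{-2}$. The event $\{N>n_k\}$ involves only $n_k$ observations, so its probabilities under $g^*$ and $g^{[k]}$ differ by at most $1/n_k$. Hence $n_k^\alpha P_{g^*}(N>n_k)\ge k$. □

Returning to the estimation of $\mu$, the second inverse moment used by RKB turns out to be the critical one.

**THEOREM 4.3.** Consider procedures with output $T\ge0$ such that $E_gT=\mu$ for all $g\in\mathcal G$.

(i) For every $p>1$, there is one with $E_gT^2<\infty$ throughout $\mathcal G$.

(ii) If $p>2$, there is one with both $E_gT^2$ and $E_gN$ finite throughout $\mathcal G$.

(iii) If $p\le2$, none has both quantities finite at any $g$ satisfying A.

*Proof.* For (i), take $T=\tau/\Lambda$, where $\tau$ is the geometric number of rounds in Theorem 4.1.

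For (ii), use scheme II. Since $D(1/n)\ge(1-e^{-1})P_g(N>n)$, its sample size satisfies $P_g(N>n)=O(n^{-\alpha})$, and now $\alpha>1/2$. Draw an independent positive integer $V$ with $P(V\ge n)=n^{-1/2}$. Stop at $\min(N,V)$ and report
$$T=(\tau/\Lambda)\,N^{1/2}\,1\{N\le V\}.$$
Then $ET=\mu$. Also $ET^2=E(\tau^2N^{1/2})/\Lambda^2$, which is finite by Hölder's inequality because $\tau$ has moments of all orders. The expected sample size is $\sum_nn^{-1/2}P_g(N\ge n)<\infty$.

For (iii), Lemma 2.1 with $\delta\to0$ gives $E_g[T(1-u)^N]\le\mu/(1-u+cu^\alpha)$. Therefore
$$\liminf_{u\to0}E_g\big[T\,u^{-\alpha}\{1-(1-u)^N\}\big]\ge\mu c>0.$$
The integrand tends to zero and is at most $TN^\alpha$. Dominated convergence thus forces $E_g(TN^\alpha)=\infty$. Since $\alpha\le1/2$, the Cauchy–Schwarz inequality shows that $E_gT^2$ or $E_gN$ is infinite. □

## 5. GAMMA EXAMPLE

RKB illustrate their results with $f(x)=x^{k-1}e^{-x}/\Gamma(k)$ for $k=2$ and $k=4$. Here $\mu=k$ and $E_g(X^{-2})=1/\{k(k-1)\}$, and all inverse moments of order below $k+1$ are finite. With $p=2$ and $M=1$, both densities satisfy A and B. Table 1 evaluates the limits in Theorem 4.1 and Corollary 4.1.

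Table 1. Optimal asymptotic cost for $p=2$ and $M=1$.

| $k$ | $c^2$ | $\lim\sqrt n\,P(N>n)$ | Limiting median of $N_m/m^2$ |
|---|---|---|---|
| 2 | 2 | 0.80 | 2.2 |
| 4 | 44/3 | 2.16 | 16.1 |

The entries are computed from the formulas and are not simulation results. The convergence may be slow, and the converter has not been tuned for practical use.

The density with fewer short fibres is the more expensive one. This agrees with the proof of Theorem 3.1: the cost comes from searching for short fibres that the moment bound permits, whether or not they are present.

## APPENDIX: PROOF OF REMARK 4.1

Products and complements of coin values are obtained in the obvious way. By Wald's identity, a coin built from repeated tosses of another has cost equal to the expected number of tosses times the cost of one toss.

Three further operations are needed. Part (a) below is due to Huber (2016), part (b) is a case of the algorithm of Mendo (2019), and part (c) is a geometric series device of the kind used by Nacu and Peres (2005).

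**LEMMA A.1.** Suppose that a coin of unknown value $v$ is available.

(a) If $L>0$ and $0<\varepsilon<1$ are known and $Lv\le1-\varepsilon$, then a coin of value $Lv$ can be built with at most $9.5\max(1,L)/\varepsilon$ expected tosses.

(b) If $v>0$ and $0<\gamma<1$, then a coin of value $v^\gamma$ can be built with at most $1/v$ expected tosses.

(c) If $v\ge2\ell$ for a known $\ell>0$, then a coin of value $\ell/v$ can be built with at most $19/\ell^2$ expected tosses.

*Proof.* For $L>1$, part (a) is Huber's theorem. For $L\le1$, retain a success with probability $L$.

For (b), toss repeatedly and report success at the first successful toss. After the $j$th unsuccessful toss, stop and report failure with probability $\gamma/j$. The value is
$$v\sum_{k\ge0}(1-v)^k\prod_{j=1}^k(1-\gamma/j)=v\cdot v^{\gamma-1}=v^\gamma.$$

For (c), note that $v'=(1-v)/(1-\ell)\le1-\ell$. By (a), a coin of value $v'$ needs at most $19/\ell$ expected tosses. Now report success with probability $\ell$. Otherwise toss the $v'$ coin, reporting failure if it fails and starting again if it succeeds. The value is $\ell/\{1-(1-\ell)v'\}=\ell/v$, and the expected number of repetitions is at most $1/\ell$. □

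*Proof of Remark 4.1.* One observation gives a coin of value $E_g[(Y/s)^p;\,Y\le s]$. Multiply this value by $(1-1/r)s^p$, using (a) with $\varepsilon=1/r$. The complement has value $\pi_1^p\ge1/r$. Part (b) then gives a coin of value $\pi_1$, with total cost at most $10r^2s^p$.

Now suppose that $\epsilon=\epsilon_s>0$. We first show that
$$\pi_3\le1-1/r,\qquad\text{or equivalently}\qquad\omega(r)\,\theta_s\le\pi_1H_s(\epsilon).\tag{A.1}$$
Put $\epsilon_*=1/\{r\,a(s+1)^p\}$. If $\epsilon_*\le z\le a(s)^{-p}$, then $zI_s$ contains $[1/r,r]$, and a change of variable gives $H_s(z)\ge\omega(r)z^\alpha$.

Suppose that $\epsilon\ge\epsilon_*$. Since $W_s$ lies above $s$,
$$E_g[Y^p;\,Y\in W_s]\le1-E_g[Y^p;\,Y\le s]\le\pi_1^p.$$
Hölder's inequality gives $\theta_s\le\pi_1\epsilon^\alpha$, and (A.1) follows.

Suppose instead that $\epsilon<\epsilon_*$. As $H_s$ is concave and $H_s(0)=0$,
$$H_s(\epsilon)\ge(\epsilon/\epsilon_*)H_s(\epsilon_*)\ge\omega(r)\,r^{1/p}a(s+1)\,\epsilon\ge\omega(r)\,r^{1/p}\theta_s.$$
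Since $\pi_1\ge r^{-1/p}$, (A.1) holds in this case too.

Two auxiliary coins are used to build $\pi_3$. For the first, wait for an observation with $Y\in W_s$, and succeed with probability $Y/a(s+1)$. Its cost is $1/\epsilon$ and its value is
$$v_1=\frac{\theta_s}{\epsilon\,a(s+1)}.$$

For the second, draw $t$ from $t\,\nu(dt)/\Theta_s$ on $I_s$, and draw $U$ uniformly from $(0,1)$. Read a Poisson($Ut$) number of observations, and succeed if none has $Y\in W_s$. Its value is
$$v_2=\frac1{\Theta_s}\int_{I_s}\frac{1-e^{-\epsilon t}}{\epsilon t}\,t\,\nu(dt)=\frac{H_s(\epsilon)}{\epsilon\,\Theta_s}.$$
On $I_s$ we have $\epsilon t\le r^2e^{3pr}$, so its cost is at most $e^{Cr}/\epsilon$. The inequality $(1-e^{-z})/z\ge1/(1+z)$ also gives $v_2\ge2\ell$, where
$$2\ell=\frac1{1+r^2e^{3pr}}.$$
Likewise $\pi_1\ge2\ell$, and the $\pi_1$ coin costs at most $10r^2s^p\le10r^2/\epsilon$.

By (c), a coin of value $v_1(\ell/v_2)(\ell/\pi_1)$ can therefore be built at cost at most $e^{Cr}/\epsilon$. Multiplying this value by the known constant
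$$L=\frac{a(s+1)}{\kappa(r)\,\Theta_s\,\ell^2}$$
gives exactly $\pi_3$. By (4.1), $L\le e^{Cr}$. By (A.1), part (a) applies with $\varepsilon=1/r$. The resulting coin has value $\pi_3$ and, after enlarging $C$, cost at most $e^{Cr}/\epsilon$. □
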